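# A median hierarchy algorithm for Sugeno networks and monotone formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learning algorithm is given for networks whose neurons compute Sugeno integrals. Suppose that the $n$ inputs are independent, with unknown densities at least $c$ on $[0,1]$, and that the targets are exact values of the Sugeno integral of an arbitrary unknown fuzzy measure. The algorithm builds a tree-shaped network with expected mean absolute error at most $\varepsilon$. The number of neurons and the number of training patterns are at most $\exp(\mathrm{poly}(1/(c\varepsilon)))$, independently of $n$. Exponential dependence on $1/\varepsilon$ is necessary for both, and fully connected networks with one hidden layer can require doubly exponential size. Under the uniform distribution, every monotone Boolean function of average sensitivity at most $s$, $s\ge1$, is shown to be $\varepsilon$-close to a monotone formula of depth $\mathrm{poly}(s/\varepsilon)$, which can be learned from random examples. This improves exponentially on the depth given by Friedgut's junta theorem.

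**Keywords:** Neural networks, learning algorithm, Sugeno integral, multicriteria analysis, monotone formulas, influence.

## 1. Introduction

A fuzzy measure can describe any interaction among $n$ criteria, but it has $2^n-2$ parameters. Multicriteria analysis therefore uses hierarchies of simple aggregations. Stoeva and Nikov [19] represent such a hierarchy by a network of Sugeno integrals and train it by fuzzy backpropagation. Their convergence theorems concern one pattern, or several patterns with a common target. The question behind their work remains: can a network of these neurons learn an *arbitrary* interaction from patterns with different targets, at a cost that does not explode with the number of criteria?

We answer it for independent inputs with densities at least $c$ and noise-free targets. Put $k=\lceil26/(c\varepsilon)\rceil$, and let $\tilde O$ hide powers of $\ln k$. The median hierarchy (MH) algorithm reads $\exp(\tilde O(k^6))$ patterns. It returns a tree of two-input neurons of depth $\tilde O(k^4)$ with expected error at most $\varepsilon$ (Theorem 2). It rests on a structure theorem valid on every product probability space: a function of small total influence is close to an iterated median of its own sections, each with few free variables (Theorem 1). Theorem 3 gives the Boolean result, and Theorem 4 gives lower bounds.

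The closest earlier results are the junta theorem of Friedgut [8] and its continuous counterpart due to Austin [2]. They reduce the number of inputs to an exponential in the accuracy parameter. Writing out the resulting function gives a max–min expression of doubly exponential size. We know of no earlier singly exponential bound, even for monotone circuits. Fourier approximations [10, 13] have singly exponential size, but they use subtraction and do not give Sugeno networks. Lange, Rubinfeld and Vasilyan [11] learn monotone Boolean functions by monotone hypotheses in time $n^{O(\sqrt n/\varepsilon)}$, using circuits that may contain negations. Abbaszadeh and Hüllermeier [1] fit a single Sugeno integral by linear programming.

Benjamini, Kalai and Schramm [3] conjectured that monotone functions of small average sensitivity are close to small circuits of bounded depth. This is false [17, 18]. Theorem 3 shows that depth polynomial in the average sensitivity suffices, without negations. For example, by [4], a monotone function computed by a polynomial-size, constant-depth circuit with negations has a monotone formula of polylogarithmic depth approximating it to any fixed accuracy on uniform inputs.

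Several ideas in the proof have predecessors. Recursive majority votes over perturbed inputs were used in [9] for functions of small *maximum* sensitivity. Ternary voting along a branching process represents the Allen–Cahn equation [7]. Our Lyapunov function is of the type introduced by Marcus and Westervelt [14]. Lemma 2 is a dimension-free discrete analogue of the square-root-in-time estimates for moving interfaces [5, 12]. The weights are estimated by the low-degree method [6, 13].

## 2. Description of the algorithm

### 2.1 Sugeno networks

Write $\vee$ and $\wedge$ for maximum and minimum. The fuzzy measure of a neuron in [19] is $1$ on the full set of its inputs, and the largest weight on any other nonempty set. With identity activation, a neuron with inputs $y_p$ and weights $w_p\in[0,1]$ therefore computes

$$\bigwedge_p y_p\ \vee\ \bigvee_p (w_p\wedge y_p).\tag{1}$$

Weights $(0,0)$ give the minimum of two inputs, and weights $(1,1)$ give their maximum. A *Sugeno network* is an acyclic network of these neurons with one output. It is a *tree* if every neuron feeds at most one other neuron. A network input may be read many times.

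A *max–min polynomial*, or weighted lattice polynomial [15], is a function on $[0,1]^n$ of the form

$$F(x)=\bigvee_{S\subseteq\{1,\dots,n\}}\Big(w_S\wedge\bigwedge_{j\in S}x_j\Big),\qquad w_S\in[0,1].\tag{2}$$

The empty minimum is $1$. When $S\mapsto w_S$ is a fuzzy measure, (2) is its Sugeno integral, and then $\min_jx_j\le F(x)\le\max_jx_j$. A *section* of a function is obtained by fixing some coordinates. Max–min polynomials are 1-Lipschitz in the maximum norm, and their sections are max–min polynomials.

Let $[x]_\theta$ be the vector of bits $\mathbf 1[x_j\ge\theta]$, and let $1_S$ be the indicator vector of $S$. A function $F:[0,1]^n\to[0,1]$ is a max–min polynomial iff it is nondecreasing and

$$F(x)\ge\theta\iff F([x]_\theta)\ge\theta\qquad(0<\theta\le1).\tag{3}$$

Indeed, (2) has these properties. Conversely, they imply that $F$ has the same level sets as (2) with $w_S=F(1_S)$.

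Throughout, the coordinates of $x$ are independent. Let $x'$ be an independent copy of $x$, and let $x^{(j)}$ be $x$ with $x_j$ replaced by $x'_j$. Put $\|F\|=\mathbb E|F(x)|$ and

$$I_j(F)=\mathbb E|F(x)-F(x^{(j)})|,\quad I(F)=\sum_jI_j(F),\quad \Delta_J(F)=\mathbb E|F(x)-F(x_J,x'_{J^c})|.$$

We call $I(F)$ the *total influence*. Training patterns are independent pairs $(x,t)$ with $t=F(x)$. We often use the identity

$$|v-v'|=\int_0^1\big|\mathbf 1[v\ge\theta]-\mathbf 1[v'\ge\theta]\big|\,d\theta\qquad(v,v'\in[0,1]).\tag{4}$$

A *$\delta$-restriction* $\sigma$ selects each coordinate independently with probability $\delta$. For each selected coordinate it draws a constant from the law of that input. The vector $\sigma x$ is $x$ with the selected coordinates overwritten by these constants. Changing one coordinate at a time gives

$$\mathbb E|F(x)-F(\sigma x)|\le\delta I(F).\tag{5}$$

The operator $P_\delta u(x)=\mathbb E_\sigma u(\sigma x)$ equals $\prod_j((1-\delta)\mathrm{Id}+\delta \mathbb E_j)$, where $\mathbb E_j$ averages coordinate $j$. Hence it is self-adjoint on $L^2$, and $0\le P_\delta\le\mathrm{Id}$.

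### 2.2 Median hierarchy algorithm (MH algorithm)

**Definition 1.** Take a rooted tree of depth $m$ whose root has five children and whose other inner vertices have three. Attach an independent $\delta$-restriction to every edge. The root has argument $x$. A child has argument $\sigma y$, where $y$ is the argument of its parent and $\sigma$ belongs to the edge between them. Every leaf evaluates $F$ at its argument, and every inner vertex takes the median of the values of its children. The function computed at the root is the *median hierarchy of $F$* with depth $m$ and rate $\delta$.

Each leaf computes a section $F(x_K,z)$. Here $K$ consists of the *free* coordinates, those never overwritten on the path to the leaf. Given $K$, the vector $z$ has the input distribution on the remaining coordinates.

The algorithm has integer parameters $k\ge2$, $N\ge3$ and real parameters $0\le a<b\le1$, $0<\lambda\le1/2$. Set

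$$m=\lceil k\ln N\rceil^2,\qquad \delta=\frac{\ln N}{m},\qquad \rho=1-\frac1k,\qquad \gamma=\frac{(\lambda/3)^m}{k},$$

$$d=\lceil k\ln(1/\gamma)\rceil,\qquad R=\Big(\frac{N+1}{\lambda}\Big)^d,\qquad M=\lceil R^4/\gamma^2\rceil.$$

**Step 1 (criteria).** Read $N$ patterns. Let $J$ consist of the indices $j$ for which $x_j=t$ in at least one of them.

**Step 2 (structure).** Draw the tree of Definition 1 on the coordinates $J$. Copy the constants for each edge from a new pattern. If some leaf has more than $m$ free coordinates, return the constant $a$.

**Step 3 (weights).** Read $M$ new patterns $(x^i,t^i)$ and draw $r$ uniformly from $(0,1]$. For $a<\theta\le b$, let $\hat p_j(\theta)$ be the frequency of $x^i_j\ge\theta$, moved to the nearest point of $[\lambda,1-\lambda]$. Define

$$\kappa_p(y,y')=\sum_{S\subseteq J,\ |S|\le d}\rho^{|S|}\prod_{j\in S}\frac{(y_j-p_j)(y'_j-p_j)}{p_j(1-p_j)},$$

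$$\tilde G_\theta(x)=\frac1M\sum_{i=1}^M\mathbf 1[t^i\ge\theta]\,\kappa_{\hat p(\theta)}([x]_\theta,[x^i]_\theta),\qquad \tilde F(x)=a+\int_a^b\mathbf 1[\tilde G_\theta(x)\ge r]\,d\theta.$$

At a leaf with data $(K,z)$ place the expression

$$\bigvee_{S\subseteq K}\Big(\tilde F(1_S,z)\wedge\bigwedge_{j\in S}x_j\Big).\tag{6}$$

**Step 4 (output).** Express the medians by $\wedge$ and $\vee$, and return the resulting formula $H$.

With two-input gates, $H$ has depth $O(m)$. Its constants will be converted into neuron weights in Theorem 2. If $|J|\le N$, each integrand in Step 3 is piecewise constant with at most $(M+1)(N+1)$ breakpoints. Steps 2–4 then use $O(M)$ patterns and $M^{O(1)}$ arithmetic operations and comparisons. In both applications below, $\lambda\ge k^{-2}$ and $\ln N=\tilde O(k)$, so that

$$m=\tilde O(k^4),\qquad \ln M=\tilde O(k^6).\tag{7}$$

### 2.3 Error bounds for MH algorithm

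#### 2.3.1 Error bound in case of a known target function

Put

$$\pi(v)=v(1-v),\qquad \varphi(v)=3v^2-2v^3,\qquad \psi(v)=10v^3-15v^4+6v^5.$$

For independent bits of mean $v$, the majority of three has mean $\varphi(v)$ and the majority of five has mean $\psi(v)$. We have $\varphi'=6\pi$ and $\psi'=30\pi^2$. Define

$$D(v,v')=\int_{v'}^{v}(w-v')\varphi'(w)\,dw\ \ge0.$$

The first lemma concerns one voting step.

**Lemma 1.** For $v,v'\in[0,1]$,

$$|\psi(v)-\psi(v')|\le30\,D(v,v')^{1/2}\big(8\pi(v)^3+4D(v,v')\big)^{1/2}.$$

**Proof.** Let $\ell=|v-v'|$, and let $\beta$ be the maximum of $\pi$ between $v$ and $v'$. By concavity, the graph of $\pi$ lies above a triangle with this interval as base and height $\beta$. The triangle has area $\beta\ell/2$, and its centroid is at horizontal distance at least $\ell/3$ from $v'$. Therefore $D(v,v')\ge\beta\ell^2$.

Also $\beta\le\pi(v)+\ell$, so either $\beta\le2\pi(v)$ or $\beta\le2\ell$. In both cases $\beta^3\le8\pi(v)^3+4D(v,v')$. Finally,

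$$|\psi(v)-\psi(v')|\le30\beta^2\ell=30(\beta\ell^2)^{1/2}(\beta^3)^{1/2}.\qquad∎$$

The next lemma is the central estimate. Noise accumulates along a path at rate $m\delta$, whereas the error grows only at rate $\sqrt m\,\delta$.

**Lemma 2.** Let $F$ be a measurable function from a finite product of probability spaces to $[0,1]$. Its median hierarchy $H$ with depth $m$ and rate $\delta$ satisfies

$$\mathbb E\|H-F\|\le22\sqrt m\,\delta\,I(F).$$

**Proof.** Fix $\theta$, and write $f=\mathbf 1[F\ge\theta]$ and $P=P_\delta$. Define

$$v_0=f,\qquad u_i=\varphi(v_i),\qquad v_{i+1}=Pu_i.$$

Thresholding turns medians into majorities, and the restrictions on different edges are independent. By induction, $u_i(y)$ is the probability that a vertex of height $i<m$ with argument $y$ has value at least $\theta$. At the root the probability is $\psi(v_m(x))$. Since $\psi(v_0)=f$ takes only the values $0$ and $1$,

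$$\Pr\big(\mathbf 1[H(x)\ge\theta]\ne f(x)\big)=\|\psi(v_m)-\psi(v_0)\|.\tag{8}$$

Let $\Phi(v)=\int_0^vw\varphi'(w)\,dw=2v^3-\frac32v^4$. Expanding gives $\Phi-\frac12\varphi^2=2\pi^3$. Define the energy

$$\mathcal E_i=\mathbb E\,\Phi(v_i)-\tfrac12\langle u_i,Pu_i\rangle=2\,\mathbb E\,\pi(v_i)^3+\tfrac12\langle u_i,(\mathrm{Id}-P)u_i\rangle.\tag{9}$$

Both terms on the right are nonnegative, and $\mathcal E_0=\frac14\Pr(f(x)\ne f(\sigma x))$.

Since $P\ge0$,

$$\tfrac12\langle u_{i+1},Pu_{i+1}\rangle-\tfrac12\langle u_i,Pu_i\rangle\ge\langle u_{i+1}-u_i,v_{i+1}\rangle.$$

Consequently

$$\mathcal E_i-\mathcal E_{i+1}\ge\mathbb E\big[\Phi(v_i)-\Phi(v_{i+1})-v_{i+1}(\varphi(v_i)-\varphi(v_{i+1}))\big]=\mathbb E\,D(v_i,v_{i+1}).$$

Call the last quantity $D_i$. It follows that $\sum_iD_i\le\mathcal E_0$ and, by (9), that $2\,\mathbb E\,\pi(v_i)^3\le\mathcal E_0$. Lemma 1 and the Cauchy–Schwarz inequality give

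$$\|\psi(v_{i+1})-\psi(v_i)\|\le30\sqrt{8\mathcal E_0D_i}.$$

Summing over $i<m$ and using Cauchy–Schwarz again, we bound (8) by

$$30\sqrt{8m}\,\mathcal E_0\le22\sqrt m\,\Pr(f(x)\ne f(\sigma x)).$$

Integrate over $\theta$ and apply (4) and (5). ∎

**Theorem 1.** Let $F$ be a measurable function from a product of $n\ge2$ probability spaces to $[0,1]$, and let $m\ge7$. There is a tree $H$ of medians, of the shape in Definition 1 and of depth $m$, whose leaves are sections of $F$ with at most $m$ free coordinates, such that

$$\|H-F\|\le\frac{26\,I(F)\ln n}{\sqrt m}.$$

If $F$ is a max–min polynomial, then $H$ is computed by a max–min formula with constants, of depth $O(m)$.

**Proof.** Take $\delta=\min(1,(\ln n)/m)$. At a given leaf the coordinates are free independently, each with probability at most $1/n$. More than $m$ are free with probability at most $\binom n{m+1}n^{-m-1}\le1/(m+1)!$. Thus

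$$\Pr(\text{some leaf has more than }m\text{ free coordinates})\le\frac{5\cdot3^{m-1}}{(m+1)!}\le\frac1m.\tag{10}$$

Condition on the complementary event. The bound of Lemma 2 increases by a factor of at most $7/6$, so some outcome has the asserted error. For the last statement, write each leaf in the form (2). ∎

#### 2.3.2 Error bound in case of random training patterns

The hierarchy may amplify errors in its leaves, so an ordinary approximation of $F$ cannot be used there. We replace $F$ by a quantile of its noisy values. This quantile is still a max–min polynomial of small influence, and it can be estimated with exponentially small error.

**Lemma 3.** Let $F$ be a max–min polynomial with values in $[a,b]$. Let $|J|\le N$, and suppose that $\lambda\le\Pr(x_j\ge\theta)\le1-\lambda$ for $j\in J$ and $a<\theta\le b$. Then Steps 2–4 return a formula $H$ with

$$\mathbb E\|H-F\|\le\Delta_J(F)+\frac{23I(F)+5}{k}.$$

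**Proof.** *The quantile.* Let $\omega$ be a random restriction which overwrites every coordinate outside $J$, and each coordinate in $J$ with probability $1/k$. Put

$$G_\theta(x)=\Pr_\omega(F(\omega x)\ge\theta),\qquad F_r(x)=\int_0^1\mathbf 1[G_\theta(x)\ge r]\,d\theta.$$

As a function of $\theta$, $G_\theta(x)$ is nonincreasing and left-continuous. Hence $F_r(x)\ge\theta$ iff $G_\theta(x)\ge r$. Every section $x\mapsto F(\omega x)$ is nondecreasing and satisfies (3). Therefore the same holds for $F_r$, which is thus a max–min polynomial in $x_J$.

Applying (4), averaging over $r$, and then applying (5), we obtain

$$\mathbb E_r\|F_r-F\|=\mathbb E|F(\omega x)-F(x)|\le\Delta_J(F)+I(F)/k.\tag{11}$$

Similarly,

$$\mathbb E_rI_j(F_r)=\int_0^1\mathbb E|G_\theta(x)-G_\theta(x^{(j)})|\,d\theta\le\mathbb E|F(\omega x)-F(\omega x^{(j)})|\le I_j(F).$$

Let $H^*$ be the median hierarchy of $F_r$ on the tree drawn in Step 2. Since $\sqrt m\,\delta\le1/k$, Lemma 2 gives

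$$\mathbb E\|H^*-F_r\|\le22I(F)/k.\tag{12}$$

*The estimate.* Fix $a<\theta\le b$ and put $p_j=\Pr(x_j\ge\theta)$. For $S\subseteq J$ the functions

$$\chi_S(x)=\prod_{j\in S}\frac{\mathbf 1[x_j\ge\theta]-p_j}{\sqrt{p_j(1-p_j)}}$$

are orthonormal, and by (3),

$$G_\theta=\sum_{S\subseteq J}\rho^{|S|}\langle\mathbf 1[F\ge\theta],\chi_S\rangle\chi_S.$$

Let $G_\theta^{\le d}$ be the part with $|S|\le d$. Then

$$\|G_\theta-G_\theta^{\le d}\|_2\le\rho^d\le\gamma,\tag{13}$$

and $G_\theta^{\le d}(x)=\mathbb E_{x'}\big[\mathbf 1[F(x')\ge\theta]\,\kappa_p([x]_\theta,[x']_\theta)\big]$.

Each fraction in the definition of $\kappa_p$ equals $(1-p_j)/p_j$, $p_j/(1-p_j)$ or $-1$. There are at most $(N+1)^d$ summands. Thus $|\kappa_p|\le R$ and $|\partial\kappa_p/\partial p_j|\le R/\lambda$ on $[\lambda,1-\lambda]^J$. Also $\mathbb E|\hat p_j-p_j|\le M^{-1/2}$. For every fixed $x$, therefore,

$$\mathbb E|\tilde G_\theta(x)-G^{\le d}_\theta(x)|\le\frac{R+NR/\lambda}{\sqrt M}\le\frac{R^2}{\sqrt M}\le\gamma.\tag{14}$$

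*The weights.* Consider a leaf and condition on its free set $K$, with $|K|\le m$. Every value of $[x_K]_\theta$ has probability at least $\lambda^m$. The vector $z$ has the input distribution and is independent of the patterns in Step 3. Hence (13) and (14) give

$$\sum_{S\subseteq K}\mathbb E|\tilde G_\theta(1_S,z)-G_\theta(1_S,z)|\le\lambda^{-m}\gamma+2^m\gamma\le2\lambda^{-m}\gamma.$$

We have $G_\theta=1$ for $\theta\le a$ and $G_\theta=0$ for $\theta>b$. So $\mathbb E_r|\tilde F-F_r|\le\int_a^b|\tilde G_\theta-G_\theta|\,d\theta$ at every point.

The leaves of $H^*$ are the expressions (6) with $F_r$ in place of $\tilde F$. Changing the constants of a max–min formula changes its value by at most the sum of the absolute changes. Let $A$ be the event that Step 2 does not stop. Then

$$\mathbb E\big[\mathbf 1_A\|H-H^*\|\big]\le5\cdot3^{m-1}\cdot2\lambda^{-m}\gamma\le4/k.\tag{15}$$

By (10), with $N$ in place of $n$, the event $A$ fails with probability at most $1/k$. In that case the error is at most $1$. Adding this contribution to (11), (12) and (15) proves the lemma. ∎

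The following lemma concerns the choice of $J$. It is Friedgut's argument [8], in the form needed here. Put

$$\nu=\lceil k\ln k\rceil,\qquad \tau=(\lambda/9)^\nu k^{-4}.$$

**Lemma 4.** Suppose that every coordinate takes finitely many values, each with probability at least $\lambda$. Let $U$ take values in $[0,1]$, and let $J$ contain every $j$ with $I_j(U)\ge\tau$. Then $\Delta_J(U)\le(3I(U)+2)/k$.

**Proof.** Let $U=\sum_SU_S$ be the orthogonal (Efron–Stein) decomposition. We use the hypercontractive inequality [16, Ch. 10]: on such a space, a function $Q$ whose components all have $|S|\le\nu$ satisfies $\|Q\|_4\le(9/\lambda)^{\nu/4}\|Q\|_2$.

Put $Q_j=\sum_{S\ni j,\,|S|\le\nu}U_S$. The function $U-\mathbb E_jU$ is bounded by $1$ in absolute value and has $L^1$ norm at most $I_j(U)$. By Hölder's inequality,

$$\|Q_j\|_2^2=\langle Q_j,U-\mathbb E_jU\rangle\le\|Q_j\|_4\,I_j(U)^{3/4}.$$

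Hence $\|Q_j\|_2^2\le(9/\lambda)^{\nu/2}I_j(U)^{3/2}$, which is at most $I_j(U)/k^2$ for $j\notin J$.

For $V=P_{1/k}U$ we obtain

$$\Delta_J(V)^2\le2\sum_{S\not\subseteq J}\rho^{2|S|}\|U_S\|_2^2\le2\rho^{2\nu}+2\sum_{j\notin J}\|Q_j\|_2^2\le\frac{2(1+I(U))}{k^2}.$$

By (5), $\Delta_J(U)\le\Delta_J(V)+2I(U)/k$. The result follows from $\sqrt{2(1+I)}\le2+I$. ∎

The last lemma justifies Step 1: an influential criterion often coincides with the target.

**Lemma 5.** Let the inputs have densities at least $c>0$ on $[0,1]$, and let $F$ be a max–min polynomial. Put $q_j=\Pr(F(x)=x_j)$. Then

$$\sum_jq_j\le1,\qquad I_j(F)\le\frac{q_j}{2c},\qquad I(F)\le\frac1{2c}.$$

**Proof.** The inputs are almost surely distinct, so $\sum_jq_j\le1$. With the other coordinates fixed, $F=\alpha\vee(x_j\wedge\beta)$ for some $\alpha\le\beta$. Let $p(\theta)=\Pr(x_j\ge\theta)$. By (4), the conditional influence of $j$ is

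$$\int_\alpha^\beta2p(\theta)(1-p(\theta))\,d\theta\le\frac{\beta-\alpha}2\le\frac{\Pr(\alpha<x_j<\beta)}{2c}.$$

On the last event $F(x)=x_j$. Average over the other coordinates. ∎

**Theorem 2.** Let the $n$ inputs be independent with densities at least $c$ on $[0,1]$, where $0<c\le1$. Let the targets be the values of any Sugeno integral $F$. For $0<\varepsilon<1$ put $k=\lceil26/(c\varepsilon)\rceil$. Given $c$, $\varepsilon$ and the training patterns alone, MH algorithm yields a tree $\mathcal N$ of two-input neurons (1) such that

(i) $\mathbb E\|\mathcal N-F\|\le\varepsilon$;

(ii) $\mathcal N$ has depth $\tilde O(k^4)$, and hence $\exp(\tilde O(k^4))$ neurons;

(iii) training uses $\exp(\tilde O(k^6))$ patterns and $n\exp(\tilde O(k^6))$ arithmetic operations and comparisons.

All implied constants are absolute.

**Proof.** Choose

$$a=1/k,\qquad b=1-1/k,\qquad \lambda=c/k,\qquad N=\lceil k/(c\tau)^2\rceil.$$

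Then (7) holds. Write $I=I(F)\le1/(2c)$.

Almost surely $|J|\le N$. By Lemma 5, an index with $I_j(F)\ge\tau$ has $q_j\ge2c\tau$, and there are at most $1/(2c\tau)$ such indices. Step 1 misses one of them with probability at most $e^{-2c\tau N}/(2c\tau)\le1/k$.

Suppose that none is missed. Divide $[0,1]$ into $k$ equal intervals, and let $U$ be the conditional expectation of $F$ given the intervals containing the inputs. The Lipschitz property gives $|U-F|\le1/k$, and Jensen's inequality gives $I_j(U)\le I_j(F)$. Every interval has probability at least $\lambda$. By Lemma 4,

$$\Delta_J(F)\le(3I+4)/k.$$

Replacing $F$ by $a\vee(F\wedge b)$ changes it by at most $1/k$. It does not increase $I$ or $\Delta_J$, and it does not affect Steps 2–4. Lemma 3 applies to this truncated function. Including the failure probability of Step 1, we find

$$\mathbb E\|H-F\|\le(26I+11)/k\le24/(ck).$$

It remains to remove the constants. Let $J'=J\cup\{1,\dots,\min(n,k)\}$, and let $x_-$ and $x_+$ be the minimum and maximum of the inputs in $J'$. Both are computed by trees of depth $O(\ln(N+k))$. A neuron with inputs $(x_-,x_+)$ and weights $(0,w)$ computes

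$$C(w)=x_-\vee(w\wedge x_+).$$

Replace every constant $w$ of $H$ by a copy of this network. The map $C$ commutes with $\wedge$ and $\vee$ and fixes every $x_j$, $j\in J$. So the new tree computes $\mathcal N=C(H)$, and

$$|\mathcal N-F|\le|H-F|+|C(F)-F|.$$

If $n\le k$, the last term vanishes. Otherwise its mean is at most

$$\mathbb Ex_-+\mathbb E(1-x_+)\le2\int_0^1(1-c\theta)^k\,d\theta\le2/(ck).$$

Thus $\mathbb E\|\mathcal N-F\|\le26/(ck)\le\varepsilon$. Statements (ii) and (iii) follow from (7). ∎

The *average sensitivity* of a Boolean function is the expected number of coordinates whose flip changes its value at a uniform input.

**Theorem 3.** Let $f:\{0,1\}^n\to\{0,1\}$ be monotone with average sensitivity at most $s$, where $s\ge1$. For $0<\varepsilon<1$ put $k=\lceil42s/\varepsilon\rceil$. There is a formula of two-input AND and OR gates over the variables and the constants $0,1$, of depth $\tilde O(k^4)$, which differs from $f$ on at most an $\varepsilon$-fraction of the inputs.

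Given $s$ and $\varepsilon$, a formula of this depth with expected error at most $\varepsilon$ can be learned from $\exp(\tilde O(k^6))\ln(2n)$ uniform random examples, in $\exp(\tilde O(k^6))\,n\ln(2n)$ operations.

**Proof.** Extend $f$ by (2), with $w_S=f(1_S)$. For uniform Boolean inputs, $I(f)\le s/2$. Monotonicity gives $I_j(f)=\mathbb E[f(x)(2x_j-1)]$. Choose $a=0$, $b=1$, $\lambda=1/2$ and $N=\lceil k/\tau\rceil$. Again (7) holds.

Replace Step 1 as follows. By Hoeffding's inequality, $O(\tau^{-2}\ln(2nk))$ examples estimate all the $I_j(f)$ within $\tau/4$, except with probability $1/k$. Let $J$ consist of the indices whose estimate is at least $\tau/2$. If there are more than $N$, take $J=\varnothing$.

When the estimates are accurate, at most $2s/\tau\le N$ indices are selected, including all those of influence at least $\tau$. Lemmas 3 and 4 now give

$$\mathbb E\|H-f\|\le(26I(f)+8)/k\le21s/k.$$

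Replace each constant $w$ of $H$ by $\mathbf 1[w\ge1/2]$. On Boolean inputs the resulting formula computes $\mathbf 1[H\ge1/2]$. Its expected error is at most $42s/k\le\varepsilon$, so some outcome has error at most $\varepsilon$. ∎

## 3. Comparison with other networks and algorithms

One family of examples shows that the exponential costs in Theorem 2 cannot be avoided. It also shows that the architecture with one hidden layer used in the proofs of [19] can be exponentially larger than a median hierarchy. The example is the real-valued tribes function, whose Boolean form was used for a depth-two lower bound by O'Donnell and Wimmer [17].

Let $h\ge4$, $B=2^h$ and $n=hB$. Split the inputs into $B$ blocks of size $h$, and let $Y_i$ be the minimum in block $i$.

**Theorem 4.** Let the inputs be uniform on $[0,1]^n$, and put $\varepsilon=1/(100h)$.

(i) Every learning algorithm using at most $B/4$ patterns has expected error greater than $\varepsilon$ on some Sugeno integral, whatever the form of its output.

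(ii) Every Sugeno network with at most $B/8$ connections has error greater than $\varepsilon$ on $F=\bigvee_iY_i$.

(iii) Every fully connected Sugeno network with one hidden layer of at most $(4/3)^{B/16}/16$ neurons has error greater than $\varepsilon$ on this $F$.

**Proof.** Let $W=[\frac12,\frac12+\frac1{4h}]$. For $\theta\in W$, the probability $q=\Pr(Y_i\ge\theta)=(1-\theta)^h$ satisfies $1/2\le Bq\le1$.

(i) Declare each block active by an independent fair coin. Take as target the Sugeno integral $\bigwedge_jx_j\vee\bigvee_{i\text{ active}}Y_i$. For each training pattern, reveal the coins in decreasing order of $Y_i$, up to the first active block. This determines the target and reveals at most two coins in expectation. Given everything revealed, the other coins remain independent and fair.

For a new input, let $\Gamma$ be the gap between the two largest $Y_i$. Then

$$\mathbb E\,\Gamma\ge\int_WBq(1-q)^{B-1}\,d\theta\ge\frac1{8eh}.$$

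The index of the largest $Y_i$ is uniform and independent of $\Gamma$ and of the training data. Its coin is unrevealed with probability at least $1/2$. In that case every prediction has conditional mean error at least $\Gamma/2$. The error averaged over the targets is therefore at least $1/(32eh)>\varepsilon$.

(ii), (iii) Fix $\theta\in W$ and put $y=[x]_\theta$. Let $f(y)$ and $g(y)$ indicate that $F(x)$ and the network output, respectively, are at least $\theta$. Obtain $y^+$ from $y$ by filling a uniformly chosen block with ones. We claim that

$$\Pr(g(y)=0,\ g(y^+)=1)\le1/8.\tag{16}$$

In case (ii) the network reads at most $B/8$ blocks, which proves (16).

In case (iii), formula (1) shows that a thresholded neuron is either an OR of some of its inputs or the AND of all of them. So $g$ is a conjunction of monotone clauses, and the number of clauses with more than one variable is at most the number of hidden neurons. Each bit is zero with probability at most $3/4$. Thus some clause longer than $B/16$ is violated with probability at most $1/16$. If there is no such clause and $g(y)=0$, choose a violated clause. The random block meets it with probability at most $1/16$. This proves (16).

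If $f(y)=0$, then $y^+$ has exactly one full block. Hence, for every $z$,

$$\Pr(f(y)=0,\ y^+=z)\le\frac{\Pr(y=z)}{Bq}\le2\Pr(y=z).$$

Since $f(y^+)=1$, this inequality and (16) give

$$\tfrac14\le(1-q)^B=\Pr(f=0)\le\Pr(f=0,g=1)+\tfrac18+2\Pr(f=1,g=0).$$

Therefore $\Pr(f\ne g)\ge1/16$ throughout $W$. By (4), the error is at least $1/(64h)>\varepsilon$. ∎

## 4. Conclusions

For independent inputs with densities bounded below by a fixed constant, and for exact targets, MH algorithm has the following properties:

1. It learns every Sugeno integral by a tree of the neurons of [19].
2. The size of the tree and the number of patterns are bounded independently of the number of criteria.
3. Both bounds are singly exponential in a power of $1/\varepsilon$. Up to the value of that power, they are optimal.

On the uniform Boolean cube, the same construction turns a bound on the average sensitivity of a monotone function into a polynomial bound on the depth of an approximating monotone formula.

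The algorithm chooses its own architecture and does not tune a hierarchy prescribed by an expert. Its constants are too large for direct use, and no simulations are reported. The best power of $1/\varepsilon$ in the logarithm of the network size lies between $1$ and $4$ and remains undetermined. Statistically dependent criteria and noisy targets are not covered.

## Appendix 1: Notation list

| Symbol | Meaning |
|---|---|
| $F$, $t$ | target function and target value |
| $[x]_\theta$ | inputs thresholded at level $\theta$ |
| $I_j$, $I$ | influence of input $j$, total influence |
| $J$, $N$ | selected criteria, bound on their number |
| $\Delta_J$ | mean change on resampling outside $J$ |
| $k$ | accuracy parameter |
| $m$, $\delta$ | depth and rate of the median hierarchy |
| $K$, $z$ | free coordinates and constants of a leaf |
| $P_\delta$ | average over a $\delta$-restriction |
| $F_r$, $\tilde F$ | quantile of the noisy target, its estimate |
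| $M$ | number of patterns used for the weights |
| $H$, $\mathcal N$ | output formula, corresponding Sugeno network |
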